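\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDP}{\mathrm{FDP}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Controlling False Merges of Connectivity Components with Graphical SLOPE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Benjamini--Hochberg (BH) tuning of graphical SLOPE (Gslope) was proposed to limit the proportion of edges that join distinct connectivity components. We ask whether it limits the proportion of false merges in the estimated components themselves. It does not: the expected proportion can be arbitrarily close to one. We then show that holding the BH sequence constant beyond a data-driven index solves the problem. For $n$ Gaussian observations of $p$ variables with $\log p=o(n^{1/3})$, the false merge rate at nominal level $\alpha$ is at most $\alpha+o(1)$, uniformly over \emph{all} covariance matrices. No sparsity, eigenvalue, weak dependence or signal strength condition is needed. The method finds almost all of the $s$ true merges once the components are held together by correlations slightly above $\sqrt{2\log(p^2/s)/n}$, without knowing $s$. For $s\le p/2$, no method that controls the distant false discovery rate improves on this threshold.
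\end{abstract}

\section{Introduction}

A first step in the analysis of many variables is often to divide them into mutually independent groups, such as gene modules. In a Gaussian graphical model these groups are the connectivity components of the graph of the precision matrix. They can therefore be read from a sparse estimator such as the graphical lasso (Glasso) of \citet{FHT}. \citet{BEA} chose its tuning parameter so that distinct components are joined with probability at most $\alpha$.

\citet{Ric} introduced Gslope, which uses the sorted $\ell_1$ penalty of \citet{Bog} instead; its fixed-dimensional limit theory is given by \citet{Hej}. To gain power, \citet{Ric} proposed a tuning sequence based on the procedure of \citet{BH}. Its target is the distant false discovery rate (dFDR), the expected fraction of selected edges that join distinct true components, and they supported it by simulations.

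The familywise guarantee can be read as a statement about edges or about components. For false discovery rates the two readings differ. A clique on $b$ vertices has about $b^2/2$ edges but requires only $b-1$ merges, while each false edge may create a new merge. We therefore ask: \emph{can the BH sequence control the proportion of false merges, and what must be assumed about the dependence inside the components?} The second part matters because a group of interest is usually one whose members are strongly dependent.

Several lines of work are close to this question. The components of Glasso are those of the thresholded sample covariance matrix \citep{WFS,MH}, that is, single linkage clusters \citep{TWS}. \citet{GTT} test the successive merges. Their asymptotic null law applies once the current model contains the true components, and \citet{GWCT} develop FDR stopping rules for such sequences of tests. \citet{SWB} test whether a selected cluster is independent of the other variables. Our way of counting false merges is that of \citet{TBC}, whose procedures bound the expected number of false discoveries or the probability of making one.

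For individual edges, \citet{Liu} and \citet{CL} prove asymptotic FDR control under sparsity or weak dependence conditions. BH procedures that count discoveries after filtering, or through a general size function, are studied by \citet{KSB} and \citet{OKG}. The general theory of such procedures requires either a dependence assumption or a correction of the thresholds, typically by a logarithmic factor \citep{BY,BR}. Gaussianity alone does not remove this difficulty: BH can exceed its level for correlated two-sided Gaussian tests \citep{Dob}, and this happens at every nominal level \citep{Lei}.

In this article we show that for merges neither an assumption on the covariance matrix nor a correction is needed asymptotically. Section~\ref{sec:def} proves that the original BH tuning does not control false merges. Section~\ref{sec:stop} introduces stopped Gslope and states the main result, Theorem~\ref{th:main}. Section~\ref{sec:power} identifies the optimal detection threshold and shows that the method attains it. All proofs are in the Appendix.

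\section{Connectivity components of Gslope}\label{sec:def}

\subsection{Definitions}

We observe $n\ge4$ independent vectors from $\mathcal N_p(\mu,\Sigma)$, where $p\ge3$ and $\Sigma$ is positive definite. Our procedures use only the sample correlation matrix $S=(r_{ij})$, so we take $\Sigma$ to have unit diagonal. For a pair $e=\{i,j\}$ we write $r_e=r_{ij}$. There are $m=p(p-1)/2$ pairs.

The \emph{true components} are those of the graph of nonzero entries of $\Sigma^{-1}$, or equivalently of $\Sigma$. A pair is \emph{distant} if its ends lie in different true components. Let $\cH$ be the set of distant pairs and $m_0=|\cH|$. We identify a graph on $\{1,\dots,p\}$ with its edge set. The dFDR of an estimated graph $G$ is $\E[\,|G\cap\cH|/\max(|G|,1)]$.

For weights $\omega_1\ge\dots\ge\omega_m>0$, Gslope is the unique solution of
\begin{equation}\label{eq:gslope}
\widehat\Theta=\argmax_{\Theta\succ0}\ \{\log\det\Theta-\tr(\Theta S)-2J_\omega(\Theta)\},
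\qquad J_\omega(\Theta)=\sum_{k=1}^m\omega_k|\Theta|_{(k)},
\end{equation}
where $|\Theta|_{(1)}\ge\dots\ge|\Theta|_{(m)}$ are the absolute entries above the diagonal. The factor $2$ accounts for both triangles. It makes constant weights give Glasso, and it matches the dual problem from which \citet{Ric} calibrate their sequences.

Let $T(x)=P(|r|\ge x)$, where $r$ is the sample correlation of two independent normal variables. The BH sequence of \citet{Ric} at level $\alpha\in(0,1)$ is given by
\begin{equation}\label{eq:bh}
T(\lambda_k)=\alpha k/m,\qquad k=1,\dots,m.
\end{equation}
Almost surely the $|r_e|$ differ from each other and from all $\lambda_k$, and we assume this throughout.

\subsection{The false merge rate under the BH sequence}

The rank of a graph is $p$ minus its number of components. It is the number of merges needed to build these components from singletons. Intersect each component of $G$ with each true component, and let $\mathrm{FM}(G)$ be the resulting increase in the number of nonempty groups. Thus an estimated component that meets $j$ true components contributes $j-1$ false merges. The \emph{false merge rate} is
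\[
\mathrm{FMR}=\E\left[\frac{\mathrm{FM}(G)}{\max(\rk G,1)}\right].
\]
This is the FDR for partitions in the sense of \citet{TBC}. The event $\mathrm{FM}(G)=0$ is exactly the event in the familywise guarantee of \citet{BEA}.

\begin{theorem}\label{th:neg}
For all $\alpha,\gamma\in(0,1)$ there are $p$ and $\Sigma$ such that Gslope with the sequence \eqref{eq:bh} has $\mathrm{FMR}\ge1-\gamma$ for all sufficiently large $n$.
\end{theorem}

The example, given in Appendix~\ref{ap:comp}, consists of one equicorrelated block and many isolated variables. The edges of the block use up the large weights, and the remaining weights let through many more false merges than there are true ones.

\section{Stopped Gslope}\label{sec:stop}

\subsection{Definition}

We advance along the BH sequence once for each merge.

\begin{enumerate}
\item Scan the pairs in decreasing order of $|r_e|$. Keep a pair if its ends are not yet connected by pairs already kept. Call the kept pairs $e_1,\dots,e_{p-1}$ the \emph{links}.
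\item Set
\[
\hat k=\max\{k\in\{0,\dots,p-1\}:\ |r_{e_j}|\ge\lambda_j\text{ for all }j\le k\},\qquad
\widehat F=\{e_1,\dots,e_{\hat k}\}.
\]
\item Solve \eqref{eq:gslope} with $\omega_k=\lambda_{\min(k,\hat k+1)}$.
\end{enumerate}

We call the result \emph{stopped Gslope}. Step 1 is Kruskal's algorithm and produces the tree of \citet{ChL}. Step 2 prunes that tree by a step-down rule. Given $S$, these two steps take $O(p^2\log p)$ operations.

\begin{theorem}\label{th:comp}
Stopped Gslope, Glasso with parameter $\lambda_{\hat k+1}$, and the forest $\widehat F$ have the same connectivity components.
\end{theorem}

The proof is in Appendix~\ref{ap:comp}. The Bonferroni parameter for Glasso in \citet{Ric} equals $\lambda_1$, so stopped Gslope retains every merge made with that parameter.

\subsection{Control of the false merge rate}

Let $\FDP=|\widehat F\cap\cH|/\max(\hat k,1)$, so that $\E[\FDP]$ is the dFDR of the forest.

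\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $n$, $p$, $\alpha$ and $\Sigma$,
\begin{equation}\label{eq:main}
\E[\FDP]\le\alpha\frac{m_0}{m}+C\left(\frac{L^3}{n}\right)^{1/12},\qquad L=\log\frac{np}{\alpha}.
\end{equation}
Moreover, for every integer $K\ge1$,
\begin{equation}\label{eq:fdp}
\E\left[\Big(\FDP-\alpha\frac{m_0}m\Big)_+\one\{\hat k\ge K\}\right]\le \frac{C}{\sqrt K}+C\left(\frac{L^3}{n}\right)^{1/4}.
\end{equation}
\end{theorem}

By \eqref{eq:fdp}, the realized proportion is also controlled when many merges are made. Deleting the distant links from $\widehat F$ leaves groups that each lie in one true component. Hence $\mathrm{FM}(\widehat F)\le|\widehat F\cap\cH|$, and Theorems~\ref{th:comp} and~\ref{th:main} give the answer to our question.

\begin{corollary}\label{cor}
Fix $\alpha$, and let $n\to\infty$ with $\log p=o(n^{1/3})$. Then stopped Gslope satisfies
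\[
\limsup_{n\to\infty}\ \sup_{\Sigma}\ \mathrm{FMR}\le\alpha .
\]
\end{corollary}

The constant $\alpha$ cannot be lowered: it is approached on the matrices of Theorem~\ref{th:neg} (see Appendix~\ref{ap:comp}).

Theorem~\ref{th:main} is proved in Appendix~\ref{ap:main}. It needs no condition on $\Sigma$ for the following reasons.
\begin{itemize}
\item The correlation of a distant pair can be varied by rotating one true component in the sample space. Another distant correlation responds appreciably only if \emph{both} of its ends are correlated with the ends of the first pair.
\item Two pairs related in this way close a cycle whose other edges are stronger. A maximum spanning forest contains at most one of them.
\item The small response of all remaining pairs can be offset by a slow change of the testing level along the rotation. This restores the monotonicity used in classical FDR proofs.
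\end{itemize}

\section{Power}\label{sec:power}

Let $s$ be the rank of the true graph, that is, the number of true merges. Let $\rho(\Sigma)$ be the largest $\rho$ for which $\{e:|\Sigma_e|\ge\rho\}$ has the true components. Define
\[
\rho_*=\sqrt{2\log(p^2/s)/n}.
\]

\begin{theorem}\label{th:power}
Fix $\alpha,\eta\in(0,1)$, and let $n,s\to\infty$ with $\log p=o(n^{1/3})$.
\begin{enumerate}
\item[(a)] For any sequence of matrices with $\rho(\Sigma)\ge(1+\eta)\rho_*$, we have $|\widehat F\setminus\cH|/s\to1$ in probability.
\item[(b)] Let $s\le p/2$. Consider the matrices with correlation $(1-\eta)\rho_*$ on $s$ disjoint pairs and zero on all other pairs. Every graph estimator $G$ with $\mathrm{dFDR}\le\alpha$ on this class satisfies $\limsup\min_\Sigma\E|G\setminus\cH|/s<1$, where the minimum is over the class.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{ap:power}. Part (a) again allows arbitrary dependence inside the components. For comparison, the Bonferroni threshold is $\lambda_1=(2+o(1))\sqrt{\log p/n}$. When $s=p^{1-o(1)}$, the threshold $\rho_*$ is smaller by a factor $\sqrt2$, which corresponds to half the sample size.

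\section{Discussion}

With the BH sequence indexed by edges, nearly all merges made by Gslope can be false. With the sequence indexed by merges, their false discovery rate is asymptotically controlled for every Gaussian covariance matrix, at the optimal detection threshold. These results concern the components and make no claim about false edges inside a component.

The remainder in \eqref{eq:main} has not been optimized and is not numerically useful at moderate sample sizes. We report no simulations. We do not know whether the remainder can be removed, or whether the condition $\log p=o(n^{1/3})$ is necessary. The proof rotates each component separately, so it does not cover multivariate $t$ data or the Tslope estimator of \citet{Ric}.

\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs concerning the components}\label{ap:comp}

Write $G(\lambda)=\{e:|r_e|\ge\lambda\}$. The links in $G(\lambda)$ form a spanning forest of it. Hence $|r_{e_j}|\ge\lambda$ if and only if $\rk G(\lambda)\ge j$, and
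\begin{equation}\label{eq:khat}
\hat k=\max\{k\ge0:\ \rk G(\lambda_j)\ge j\text{ for all }j\le k\}.
\end{equation}
The following lemma adapts the thresholding argument of \citet{WFS} and \citet{MH}.

\begin{lemma}\label{lem:thr}
Let the solution $\widehat\Theta$ of \eqref{eq:gslope} have $R$ edges.
\begin{enumerate}
\item[(a)] If $i$ and $j$ lie in different components of $\widehat\Theta$, then $|r_{ij}|\le\omega_{R+1}$.
\item[(b)] Every edge of $\widehat\Theta$ lies inside a component of $\{e:|r_e|>\omega_m\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $\widehat\Theta_{ij}=(\widehat\Theta^{-1})_{ij}=0$. Setting the entries $(i,j)$ and $(j,i)$ to a small $t$ changes the objective by $-2r_{ij}t-2\omega_{R+1}|t|+O(t^2)$, which cannot be positive.

(b) Set to zero all entries between these components, and let $\Delta$ be the sum of their absolute values above the diagonal. The matrix stays positive definite, and its determinant does not decrease by Fischer's inequality. The trace increases by at most $2\omega_m\Delta$. The function $J_\omega$ is $\omega_m$ times the $\ell_1$ norm plus a function that is nondecreasing in each absolute entry, so it decreases by at least $\omega_m\Delta$. The new matrix is therefore a maximizer, and equals $\widehat\Theta$ by uniqueness.
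\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
Let $b$ variables have common correlation $1/2$ and let the others be isolated. The true graph has $B=b(b-1)/2$ edges. We let $n\to\infty$, then $p\to\infty$, and finally $b\to\infty$.

The optimality conditions give $\max_{i,j}|(\widehat\Theta^{-1}-S)_{ij}|\le\lambda_1\to0$. Hence $\widehat\Theta\to\Sigma^{-1}$ in probability and $P(R\ge B)\to1$. When $R\ge B$, Lemma~\ref{lem:thr}(a) shows that the Gslope graph has rank at least $\rk G(\lambda_{B+1})$.

For pairs of isolated variables, the $\sqrt n\,r_e$ converge jointly to independent standard normals. For fixed $k$, the expected number of distant pairs in $G(\lambda_k)$ that touch the block is at most $bp\alpha k/m$, which vanishes as $p\to\infty$. In the same limit the distant pairs in $G(\lambda_k)$ are disjoint with probability tending to one. Thus, jointly for finitely many $k$,
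\begin{equation}\label{eq:poisson}
\rk G(\lambda_k)\ \Rightarrow\ b-1+\Pi(\alpha k),
\end{equation}
where $\Pi$ is a unit-rate Poisson process. Every graph $G$ has $\mathrm{FM}(G)\ge\rk G-(b-1)$. Since $\Pi(\alpha(B+1))/b\to\infty$ in probability as $b\to\infty$, the theorem follows.
\end{proof}

In this example, \eqref{eq:khat} and \eqref{eq:poisson} show that $\hat k$ converges in law to $\min\{k:b-1+\Pi(\alpha(k+1))\le k\}$. By the law of large numbers this is $(1+o_P(1))b/(1-\alpha)$ as $b\to\infty$. Since $\mathrm{FM}(\widehat F)\ge\hat k-(b-1)$, the constant in Corollary~\ref{cor} is sharp.

\begin{proof}[Proof of Theorem~\ref{th:comp}]
The links in $G(\lambda_{\hat k+1})$ are exactly those of $\widehat F$, so these two graphs have the same components. Lemma~\ref{lem:thr} with constant weights gives the claim for Glasso.

For stopped Gslope, $\omega_m=\lambda_{\hat k+1}$, so by part (b) its components refine those of $\widehat F$. If $R<\hat k$, part (a) gives $\rk G(\lambda_{R+1})\le R$, contrary to \eqref{eq:khat}. Hence either $R=m$ or $\omega_{R+1}=\lambda_{\hat k+1}$. In both cases every pair of $G(\lambda_{\hat k+1})$ lies inside a component of $\widehat\Theta$.
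\end{proof}

\section{Proof of false merge control}\label{ap:main}

Throughout, $C$ denotes an absolute constant that may change between occurrences. We may assume that $m_0\ge1$ and that $L^3/n$ is below a small absolute constant, since otherwise Theorem~\ref{th:main} is trivial. Put
\[
q=\alpha m_0/m,\qquad x_f=m_0T(|r_f|),\qquad \Lambda=4\sqrt{L/n}\le1/8 .
\]
For $f\in\cH$ the variable $x_f$ is uniform on $(0,m_0)$. For any pair, $|r_f|\ge\lambda_k$ is equivalent to $x_f\le qk$.

\subsection{Preliminaries}

Center and normalize the data columns to obtain unit vectors $u_1,\dots,u_p$ in a space of dimension $n-1$, with $r_{ij}=\langle u_i,u_j\rangle$. The tuples belonging to different true components are independent, and the law of each tuple is invariant under orthogonal transformations.

The spherical cap bound \citep[Lemma 2.2]{Ball} states that
\begin{equation}\label{eq:cap}
T(x)\le2\exp\{-(n-1)x^2/2\}.
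\end{equation}
Hence $T(\Lambda)\le2(\alpha/(np))^6$. It follows that $\lambda_1<\Lambda$, and that
\[
\cG=\{|r_f|\le\Lambda\text{ for all }f\in\cH\}\quad\text{satisfies}\quad P(\cG^c)\le\delta:=mT(\Lambda)\le n^{-6}p^{-4}.
\]
The null density of $|r|$ is proportional to $g(x)=(1-x^2)^{(n-4)/2}$. On $[0,4\Lambda]$ we have $|(\log g)'|\le6n\Lambda$. Also $1/(n\Lambda)\le\Lambda$. Integrating over $[x,x+1/(n\Lambda)]$ gives $\int_x^1g\ge g(x)\exp(-6)/(n\Lambda)$ for $x\le3\Lambda$. Therefore
\begin{equation}\label{eq:hazard}
|(\log T)'(x)|\le Cn\Lambda\qquad(0\le x\le3\Lambda).
\end{equation}

Call two distant pairs \emph{parallel} if they can be written as $\{i,j\}$ and $\{a,b\}$, where $a$ is in the true component of $i$, $b$ is in that of $j$, and
\[
|r_{ai}|>\Lambda,\qquad |r_{bj}|>\Lambda .
\]
We allow $a=i$ or $b=j$, so each distant pair is parallel to itself. The relation depends only on the sample correlations inside the true components.

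\begin{lemma}\label{lem:cycle}
On $\cG$, if $e$ is a distant link and $f\ne e$ is parallel to $e$, then $|r_f|<|r_e|$. In particular, two distinct distant links are never parallel on $\cG$.
\end{lemma}

\begin{proof}
Otherwise the path $i,a,b,j$, with repeated vertices removed, would connect the ends of $e$ by pairs that are all scanned before $e$.
\end{proof}

The next lemma is a standard tool in FDR proofs; see \citet{BR}.

\begin{lemma}\label{lem:mono}
Let $X$ be uniform on $(0,m_0)$, and let $h$ be positive and nonincreasing on an interval $D\subset(0,m_0]$. Then $\E[\one\{X\in D,\ X\le h(X)\}/h(X)]\le1/m_0$.
\end{lemma}

\begin{proof}
Suppose that $\{x\in D:x\le h(x)\}$ is nonempty, with supremum $x^*$. Monotonicity gives $h(x)\ge x^*$ for $x\in D$ with $x<x^*$. The expectation is thus at most $P(X<x^*)/x^*$.
\end{proof}

\subsection{Rotating one component}

We condition on all the data except one null statistic, a device also used by \citet{FL}. Fix $e=\{i,j\}\in\cH$, and let $A$ be the true component of $i$. Write
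\[
u_i=w\cos\theta+v\sin\theta,\qquad \theta=\arcsin|r_e|,\quad v=\sgn(r_e)u_j,
\]
where $w$ is a unit vector orthogonal to $v$. Let $Q_t$ be the rotation of the plane of $w$ and $v$ with $Q_tw=w\cos t+v\sin t$, acting as the identity on the orthogonal complement. Define
\[
u_a(t)=Q_{t-\theta}u_a\quad(a\in A),\qquad u_b(t)=u_b\quad(b\notin A),
\]
and define $r_f(t)$ and $x_f(t)$ from these vectors. The observed data correspond to $t=\theta$. Correlations inside the true components do not depend on $t$.

Let $\cF_e$ be the $\sigma$-field generated by $v$ and $u_1(0),\dots,u_p(0)$. It determines the whole path, because $w=u_i(0)$. Put $\tau=\arcsin\Lambda\in[\Lambda,2\Lambda]$ and
\[
\cG_e=\{|r_f(t)|\le3\Lambda\text{ for all }f\in\cH,\ t\in[0,\tau]\}\in\cF_e .
\]

\begin{lemma}\label{lem:rot}
The angle $\theta$ is independent of $\cF_e$, with $P(\theta>\tau)\le\delta$, and $\cG\subset\cG_e\cap\{\theta\le\tau\}$. There is a number $\ell=Cn\Lambda^2$ such that on $\cG_e$, for every $f\in\cH$ not parallel to $e$,
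\begin{equation}\label{eq:lip}
|\log x_f(t)-\log x_f(t')|\le\ell|t-t'|\qquad(t,t'\in[0,\tau]).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the vectors outside $A$. Then $u_i$ is uniform on the sphere, so $\theta$ is independent of $(v,w)$ and has a fixed law. By orthogonal invariance, the conditional law $\nu_u$ of $(u_a)_{a\in A}$ given $u_i=u$ can be chosen so that every orthogonal map $O$ carries $\nu_u$ to $\nu_{Ou}$. Since $Q_{-\theta}u_i=w$, the law of $(u_a(0))_{a\in A}$ given $(\theta,v,w)$ is $\nu_w$. This does not involve $\theta$, which proves independence.

Next, $P(\theta>\tau)=T(\Lambda)$. The inclusion follows from $|r_f(t)-r_f|\le|t-\theta|$.

For \eqref{eq:lip}, only pairs $f=\{a,b\}$ with $a\in A$ and $b\notin A$ vary with $t$. The generator of $Q_t$ is
\[
vw^\top-wv^\top=\frac{v\,u_i(t)^\top-u_i(t)\,v^\top}{\cos t},
\]
and therefore
\[
\left|\frac{d}{dt}r_{ab}(t)\right|=\frac{|r_{ai}\,r_{jb}-r_{aj}(t)\,r_{ib}(t)|}{\cos t}.
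\]
On $\cG_e$ the second product is at most $9\Lambda^2$ in absolute value. If $b$ is in the true component of $j$, then $|r_{ai}r_{jb}|\le\Lambda$, because $f$ is not parallel to $e$. Otherwise $\{j,b\}$ is distant and $|r_{jb}|\le3\Lambda$. The derivative is thus at most $5\Lambda$ in absolute value, and \eqref{eq:hazard} completes the proof.
\end{proof}

Set $\eps=\ell\tau$. This is of exact order $(L^3/n)^{1/2}$, and we may assume $\eps\le1$.

\subsection{A maximal inequality}

Let $W(x)$ be the largest size of a set of distant pairs with $x_f\le x$ in which no two distinct members are parallel. For $x_0>0$ put
\[
M=\max_{x\ge x_0}W(x)/x .
\]

\begin{lemma}\label{lem:max}
With $\gamma=2\eps+2/x_0$, we have $\E(M-1)_+\le\sqrt{2\gamma}+2\gamma$.
\end{lemma}

\begin{proof}
\emph{Step 1: a sum over pairs.} For $e\in\cH$, define $W_e(x,t)$ like $W(x)$, but using the values $x_f(t)$ and only the pairs not parallel to $e$. For $c>0$ let
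\[
y_e(c,t)=c^{-1}\max\{k\in\{1,2,\dots\}:\ 1+W_e(k/c,t)\ge k\}.
\]
Suppose that $M\ge c$, and let $k_c$ be the largest integer $k$ with $W(k/c)\ge k$. There is $x\ge x_0$ with $W(x)\ge cx$, and $k=W(x)$ satisfies this inequality. Hence $k_c\ge cx_0$.

Choose a set $I$ of $k_c$ mutually non-parallel distant pairs with $x_f\le k_c/c$. For each $e\in I$, with $\theta$ its own angle, we have $y_e(c,\theta)=k_c/c$. Indeed, $I\setminus\{e\}$ shows that $k_c$ is admissible in the definition of $y_e$. If a larger $k$ were admissible, adding $e$ to the corresponding set would contradict the maximality of $k_c$. Summing $1/y_e$ over $I$ gives
\[
c\,\one\{M\ge c\}\one_{\cG}\le\sum_{e\in\cH}\one_{\cG_e}\,
\frac{\one\{\theta\le\tau,\ \max(x_e,x_0)\le y_e(c,\theta)\}}{y_e(c,\theta)} .
\]
Integrate over $c\ge1$ with respect to $dc/c$. In the term for $e$, substitute $c=\exp(\sigma-\ell\theta)$ and enlarge the range to $\sigma\ge0$. With $Z=(M-1)_+$ and $Y_{e,\sigma}(t)=y_e(\exp(\sigma-\ell t),t)$, we obtain
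\begin{equation}\label{eq:shear}
Z\one_{\cG}\le\sum_{e\in\cH}\int_0^\infty\one_{\cG_e}\,
\frac{\one\{\theta\le\tau,\ \max(x_e,x_0)\le Y_{e,\sigma}(\theta)\}}{Y_{e,\sigma}(\theta)}\,d\sigma .
\end{equation}

\emph{Step 2: monotonicity.} On $\cG_e$, by \eqref{eq:lip}, the function $t\mapsto\exp(\sigma-\ell t)x_f(t)$ is nonincreasing on $[0,\tau]$ for each distant $f$ not parallel to $e$. Thus, along $c=\exp(\sigma-\ell t)$, both the maximum in the definition of $y_e$ and the factor $c^{-1}$ are nondecreasing in $t$. So $Y_{e,\sigma}$ is nondecreasing on $[0,\tau]$.

In particular, the integrand in \eqref{eq:shear} vanishes outside the event
\[
\mathcal A_{e,\sigma}=\cG_e\cap\{Y_{e,\sigma}(\tau)\ge x_0\}\in\cF_e .
\]
Since $x_e$ is a decreasing function of $\theta$, Lemma~\ref{lem:mono} applies conditionally on $\cF_e$. It bounds the expectation of the integrand by $P(\mathcal A_{e,\sigma})/m_0$.

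\emph{Step 3: returning to $M$.} On $\mathcal A_{e,\sigma}\cap\{\theta\le\tau\}$, put $y=Y_{e,\sigma}(\tau)\ge x_0$. By \eqref{eq:lip},
\[
W(y\exp(\eps))\ge W_e(y,\tau)\ge y\exp(\sigma-\eps)-1 .
\]
Hence $M\ge\exp(\sigma-2\eps)-1/x_0$, which implies $\sigma\le2\eps+1/x_0+\log(1+Z)$. By the independence in Lemma~\ref{lem:rot},
\[
(1-\delta)P(\mathcal A_{e,\sigma})\le P\{\sigma\le2\eps+1/x_0+\log(1+Z)\}.
\]
Taking expectations in \eqref{eq:shear} now yields
\[
(1-\delta)\E[Z\one_\cG]\le2\eps+1/x_0+\E\log(1+Z).
\]
Since $Z\le m_0/x_0$ and $2\delta m_0\le1$, the left side is at least $\E Z-1/x_0$. By Jensen's inequality, $z=\E Z$ satisfies
\[
\frac{z^2}{2(1+z)}\le z-\log(1+z)\le\gamma .
\]
Solving this quadratic inequality proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Fix an integer $K\ge1$. Note that every $e\in\widehat F$ has $x_e\le q\hat k$.

\paragraph{Many merges.} Take $x_0=qK$. On $\cG\cap\{\hat k\ge K\}$, Lemma~\ref{lem:cycle} gives $|\widehat F\cap\cH|\le W(q\hat k)\le qM\hat k$. Since $q\le1$, Lemma~\ref{lem:max} implies
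\begin{equation}\label{eq:large}
\E[(\FDP-q)_+\one\{\hat k\ge K\}]\le\delta+q\,\E(M-1)_+\le\delta+C(\eps^{1/2}+K^{-1/2}).
\end{equation}
This proves \eqref{eq:fdp}.

\paragraph{Few merges.} We have
\[
\FDP\,\one\{\hat k<K\}\one_\cG=\sum_{e\in\cH}\xi_e,\qquad
\xi_e=\frac{\one\{e\in\widehat F,\ \hat k<K\}\one_\cG}{\max(\hat k,1)} .
\]
Fix $e\in\cH$. Let $\mathcal B_e\in\cF_e$ be the event that $\cG_e$ holds and that $|\log(x_f(0)/(qk))|\le\eps$ for some $k\le K$ and some distant $f$ not parallel to $e$. On $\mathcal B_e\cap\{\theta\le\tau\}$, the observed $x_f$ is within a factor $\exp(2\eps)$ of $qk$. Independence and a union bound give
\[
(1-\delta)P(\mathcal B_e)\le\sum_{k\le K}2qk\sinh(2\eps)\le CK^2\eps .
\]
Moreover, $\xi_e\le\min(1,q/x_e)\one\{x_e\le qK\}$. This bound is independent of $\cF_e$ and has mean at most $q(1+\log K)/m_0$. Therefore
\begin{equation}\label{eq:bdry}
\E[\xi_e\one_{\mathcal B_e}]\le CK^2\eps(1+\log K)/m_0 .
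\end{equation}

Now work on $\cG_e\setminus\mathcal B_e$. For $k\le K$ let $G_k=\{f:x_f\le qk\}$; then \eqref{eq:khat} holds with $G_j$ in place of $G(\lambda_j)$. Let $G_k^-$ consist of all pairs with $x_f(0)\le qk$, distant or not, except those parallel to $e$. This graph is $\cF_e$-measurable. If $\theta\le\tau$, then by \eqref{eq:lip} it equals $G_k$ with the pairs parallel to $e$ removed.

Because $\Lambda>\lambda_1$, the graph $G_k^-$ contains every non-distant pair with $|r_f|>\Lambda$. So the ends of any pair parallel to $e$ are connected in $G_k^-\cup\{e\}$. For $\theta\le\tau$ it follows that
\begin{equation}\label{eq:rank}
\rk G_k\le\rk(G_k^-\cup\{e\}),\quad\text{with equality if }x_e\le qk .
\end{equation}
Let $G_k^x=G_k^-\cup\{e\}$ if $x\le qk$, and $G_k^x=G_k^-$ otherwise. The function
\[
\kappa(x)=\max\{k\in\{0,\dots,K\}:\ \rk G_j^x\ge j\text{ for all }j\le k\}
\]
is $\cF_e$-measurable and nonincreasing.

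Suppose that $\xi_e>0$. If $x_e>qk$, Lemma~\ref{lem:cycle} shows that $G_k$ contains no pair parallel to $e$, so $G_k=G_k^-$. Together with \eqref{eq:rank}, this gives $\hat k=\kappa(x_e)$. Taking $k=\hat k+1$ in \eqref{eq:rank} also shows that the event
\[
\mathcal D_e=(\cG_e\setminus\mathcal B_e)\cap\{\rk(G_k^-\cup\{e\})<k\text{ for some }k\le K\}\in\cF_e
\]
occurs. Apply Lemma~\ref{lem:mono} conditionally on $\cF_e$, with $h=q\kappa$ on the interval where $\kappa\ge1$. It gives
\[
\E[\xi_e\one_{\mathcal B_e^c}]\le qP(\mathcal D_e)/m_0 .
\]
On $\mathcal D_e\cap\{\theta\le\tau\}$, the inequality in \eqref{eq:rank} forces $\hat k<K$, whether or not $e$ is a link. Hence $P(\mathcal D_e)\le P(\hat k<K)+\delta$. Summing over $e$, and including \eqref{eq:bdry} and the event $\cG^c$, we obtain
\begin{equation}\label{eq:small}
\E[\FDP\,\one\{\hat k<K\}]\le qP(\hat k<K)+2\delta+CK^2\eps(1+\log K).
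\end{equation}

\paragraph{Conclusion.} By \eqref{eq:large} and \eqref{eq:small},
\[
\E[\FDP]\le q+3\delta+C\{\eps^{1/2}+K^{-1/2}+K^2\eps(1+\log K)\}.
\]
With $K=\lceil\eps^{-1/3}\rceil$ the remainder is at most $C\eps^{1/6}$, which proves \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{th:power}}\label{ap:power}

We keep $L$ and $\Lambda$ from Appendix~\ref{ap:main}, and note that $L^3/n\to0$. Put $d=n-1$ and $L_s=\log(p^2/s)\ge\log s$.

\subsection{Part (a)}

Let $F^*$ be the union of maximum spanning trees of the true components for the weights $|\Sigma_e|$. It has $s$ edges, each with $|\Sigma_e|\ge\rho(\Sigma)$. By Bernstein's inequality and a union bound, $\max_e|r_e-\Sigma_e|\le C_0\Lambda$ with probability tending to one, for an absolute constant $C_0$. Call $e\in F^*$ \emph{strong} if $|\Sigma_e|>(C_0+1)\Lambda$, and \emph{weak} otherwise. With probability tending to one, all strong edges lie in $G(\lambda_1)$.

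\paragraph{Two weak edges are nearly independent.} The strong edges divide the vertices into clusters. By the maximality of $F^*$, population correlations between different clusters are at most $(C_0+1)\Lambda$ in absolute value. The weak edges form a forest on the clusters. Hence two distinct weak edges can be written as $e=\{i,j\}$ and $f=\{i',j'\}$, where each of $i$ and $i'$ is in a different cluster from the other three ends. We allow $j=j'$.

Represent the centered columns as vectors $X_a\in\mathbb R^d$ forming a matrix with independent $\mathcal N_p(0,\Sigma)$ rows. Regression on $X_i$ and $X_{i'}$ gives
\begin{align*}
X_i&=\zeta, & X_j&=\Sigma_e\zeta+O(\Lambda)\zeta'+Y,\\
X_{i'}&=O(\Lambda)\zeta+(1+O(\Lambda^2))\zeta', & X_{j'}&=O(\Lambda)\zeta+(\Sigma_f+O(\Lambda^2))\zeta'+Y' .
\end{align*}
The coefficients are deterministic. The vectors $\zeta,\zeta'$ are independent standard normal and are independent of $(Y,Y')$, whose coordinates have variances $1-O(\Lambda^2)$. Thus $Z=\langle\zeta,Y\rangle/\|Y\|$ and $Z'=\langle\zeta',Y'\rangle/\|Y'\|$ are independent standard normals.

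By Bernstein's inequality, outside an event of probability $O((np)^{-4})$ all inner products among $\zeta,\zeta',Y,Y'$, divided by $d$, are within $O(\Lambda)$ of their means. Expanding the correlations then gives
\[
r_e=\Sigma_e+Z/\sqrt d+O(\Lambda^2),\qquad r_f=\Sigma_f+Z'/\sqrt d+O(\Lambda^2).
\]
Let $I_e(z)=\one\{\sqrt d\,\sgn(\Sigma_e)(r_e-\Sigma_e)\ge z\}$, and let $\bar\Phi$ be the standard normal tail. For $|z|\le\sqrt{2\log s}$ we have $(1+|z|)\sqrt d\,\Lambda^2\to0$ and $\bar\Phi(z)^2\ge p^{-2-o(1)}$. Therefore, uniformly over such $z$ and distinct weak edges,
\begin{equation}\label{eq:mom}
\E I_e(z)=(1+o(1))\bar\Phi(z),\qquad \E[I_e(z)I_f(z)]=(1+o(1))\bar\Phi(z)^2 .
\end{equation}
If there is only one weak edge, it can be ignored below.

\paragraph{The procedure does not stop early.} For fixed $a\in(0,1]$ let $k(a)=\lceil s^{1-a}\rceil$ and $N(a)=|F^*\cap G(\lambda_{k(a)})|$. Since $F^*$ is a forest, $N(a)\le\rk G(\lambda_{k(a)})$. By \eqref{eq:cap},
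\[
\sqrt d\,\lambda_{k(a)}\le\sqrt{2L_s+2a\log s+2\log(1/\alpha)}\le\sqrt{2L_s}+\frac a2\sqrt{2\log s}+o(1).
\]
Consequently, for all $e\in F^*$,
\[
\sqrt d\,(\lambda_{k(a)}-|\Sigma_e|)\le(a/2-\eta)\sqrt{2\log s}+o(1).
\]
We draw two conclusions.
\begin{itemize}
\item With probability tending to one, $N(a)\ge k(a/2)$. This is immediate if at least half of the edges are strong. Otherwise take $z=(a/2)\sqrt{2\log s}$. By \eqref{eq:mom} and Chebyshev's inequality, $s^{1-a^2/4+o_P(1)}$ weak edges have $I_e(z)=1$. They all lie in $G(\lambda_{k(a)})$, and $a^2/4<a/2$.
\item If $a\le\eta$, then $N(a)=(1-o_P(1))s$. This follows from \eqref{eq:mom} with $z=-(\eta/4)\sqrt{2\log s}$ and Markov's inequality.
\end{itemize}
Apply the first conclusion to $a=1,\frac12,\frac14,\dots$, down to the first value $a_0\le\eta$. Since $k(1)=1$ and $\rk G(\lambda_k)$ is nondecreasing in $k$, \eqref{eq:khat} gives $\hat k\ge\rk G(\lambda_{k(a_0)})$ with probability tending to one. On this event $\widehat F$ contains all links in $G(\lambda_{k(a_0)})$.

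By the second conclusion there are at least $(1-o_P(1))s$ such links. The expected number of distant pairs in this graph is at most $\alpha k(a_0)=o(s)$. Since always $|\widehat F\setminus\cH|\le s$, part (a) follows. \qed

\subsection{Part (b)}

We use a standard change of measure. Suppose that the minimum tends to one along a subsequence. Draw the set $\mathcal M$ of $s$ disjoint pairs uniformly at random, take $\mu=0$, and let $P$ be the joint law of $\mathcal M$ and the data. The non-distant pairs are exactly those of $\mathcal M$.

By Markov's inequality, the fraction of distant edges in $G$ is below $(1+\alpha)/2$ with probability at least $(1-\alpha)/(1+\alpha)$. In that case $|G|\le Ds$, where $D=2/(1-\alpha)$. With $j=\lceil(1-\eta)s\rceil$, the event
\[
\mathcal A=\{|G|\le Ds,\ |G\cap\mathcal M|\ge j\}
\]
therefore has $P$-probability bounded away from zero along the subsequence.

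Let $P_0$ be the law under which the data have covariance $I$ and are independent of $\mathcal M$. Any $j$ given pairs belong to $\mathcal M$ with probability at most
\[
\frac{(2s)^j}{p(p-1)\cdots(p-2j+1)}\le\left(\frac{Cs}{p^2}\right)^j,
\]
because the factors in the denominator have geometric mean at least $(p!)^{1/p}\ge p/3$. A union bound over subsets of $G$ gives
\[
P_0(\mathcal A)\le2^{Ds}(Cs/p^2)^j\le\exp\{-(1-\eta)sL_s+O(s)\}.
\]
Put $\rho=(1-\eta)\rho_*$, which tends to zero. Under $P$, the variable $\log(dP/dP_0)$ is a sum of $ns$ independent terms with mean $-\frac12\log(1-\rho^2)$ and variance $\rho^2$. It therefore equals $(1+o_P(1))(1-\eta)^2sL_s$. Choose $c$ with $(1-\eta)^2<c<1-\eta$. Since $L_s\to\infty$,
\[
P(\mathcal A)\le P\{\log(dP/dP_0)>csL_s\}+\exp(csL_s)P_0(\mathcal A)\to0,
\]
a contradiction. \qed

\end{document}
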